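\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Iteration Bounds for Cubic Regularized Newton with\\ Affine Scaling on Polynomial Problems of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far the complexity bound for cubic regularized Newton with affine scaling (CRNAS) can be improved.
Wu, Wang, Garner, Leder, and Zhang showed that this method reaches an $\epsilon$-approximate second-order stationary point in $O(\epsilon^{-3/2})$ iterations.
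We prove that their bound is attained on one explicit $9\times9$ semidefinite program, with a linear objective, a compact feasible set, and the usual barrier.
Only the starting point depends on $\epsilon$.
We also show that the sharp exponent depends on the cone.
Fix the dimension, and consider polynomial objectives of fixed degree on compact feasible sets, with bounded range and a bounded scaled Lipschitz constant for the Hessian.
With the standard barriers, the worst-case number of iterations is $\Theta(\epsilon^{-1/2})$ on the non-negative orthant, $\Theta(\epsilon^{-5/4})$ on a single second-order cone of dimension at least three, and $\Theta(\epsilon^{-3/2})$ on the semidefinite cone of order at least nine.
\end{abstract}

\section{Introduction}

Fitting a model to data often means minimizing a non-convex function of a few constrained parameters.
The minimization is repeated from many starting points, so the cost of each local solve matters.
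For this task, Wu, Wang, Garner, Leder, and Zhang \cite{WWG} proposed {\it cubic regularized Newton with affine scaling} (CRNAS).
It minimizes the cubic model of Nesterov and Polyak \cite{NP} over the ellipsoid of Dikin \cite{Dik}.
They proved that it finds an $\epsilon$-approximate second-order stationary point in $O(\epsilon^{-3/2})$ iterations on any cone with a suitable barrier.
They describe this bound as the best possible, but give no lower bound.

The exponent $3/2$ is known to be sharp without constraints, but the known examples do not settle the question for CRNAS.
They are built by interpolation on a growing domain, or they live in a growing dimension.
Moreover, the smoothness assumption of \cite{WWG}, read literally, admits only quadratic objectives.
A matching example must therefore draw its difficulty from the constraints.

We construct such an example.
It is a single small semidefinite program with a linear objective, on which CRNAS needs $\Omega(\epsilon^{-3/2})$ iterations from suitable starting points.
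We also prove that nothing similar happens on two simpler cones, for polynomial problems of fixed degree and dimension with compact feasible sets and normalized data.
On the orthant, which covers the box and simplex constraints that motivated CRNAS, the sharp exponent is $1/2$.
On a second-order cone it is $5/4$.

The rest of the paper is arranged in this way:
Section~\ref{sec:method} describes the setting and earlier work, and states the main theorem;
Sections~\ref{sec:lp}, \ref{sec:soc}, and \ref{sec:sdp} treat the three cones as case studies;
Section~\ref{sec:concl} discusses the limits of the results;
the appendix contains the proofs.

\section{Methodology}\label{sec:method}

\subsection{Optimization Framework}

We consider the problem
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\min_\theta & L(\theta)\\
\text{s.t.} & A\theta=b,\ \theta\in\cK .
\end{array}
\end{equation}
Its feasible set is $\cF$, and we assume that $\cF^\circ=\cF\cap{\rm int}(\cK)$ is non-empty.
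The cone $\cK$ and its barrier $B$ are one of the following:
\[
\begin{array}{ll}
\R^n_+, & B(\theta)=-\sum_i\log\theta_i,\\[2pt]
\mathcal L^n=\{\theta\in\R^n:\theta_1\ge\|(\theta_2,\dots,\theta_n)\|\},\quad & B(\theta)=-\log(\theta_1^2-\theta_2^2-\dots-\theta_n^2),\\[2pt]
\mathcal S^n_+=\{\theta\in\R^{n\times n}:\theta=\theta^\top\succeq0\}, & B(\theta)=-\log\det\theta .
\end{array}
\]

For non-convex conic problems, $O(\epsilon^{-3/2})$ bounds were also obtained by He and Lu \cite{HL} and by Dvurechensky and Staudigl \cite{DS}.
Their methods add a multiple of $B$ to the objective, whereas CRNAS uses $B$ only to measure steps.
The unconstrained lower bounds are due to Cartis, Gould, and Toint \cite{CGT} and to Carmon, Duchi, Hinder, and Sidford \cite{CDHS}; see also \cite{Toi}.

Three earlier ideas enter our proofs.
Muramatsu \cite{Mur} showed that affine scaling can converge to a non-optimal point of a semidefinite program.
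The drift toward a curved boundary seen in his example is the effect that our examples have to balance.
Megiddo and Shub \cite{MS} studied affine scaling by extending it to the faces of a polytope, and we do the same on a face of a spectrahedron.
Finally, our upper bounds adapt Yomdin's estimates of near-critical values \cite{Yom} to the barrier metric, by selecting a curve through the near-critical points as D'Acunto and Kurdyka do \cite{DK}.

\subsection{Local Norms and CRNAS}

For $\theta\in{\rm int}(\cK)$, let $\|d\|_\theta=(d^\top\nabla^2B(\theta)d)^{1/2}$.
Let $\|\cdot\|^*_\theta$ be the dual norm, and for a matrix $C$ let $\|C\|_\theta^*=\max_{\|d\|_\theta\le1}\|Cd\|^*_\theta$.
A norm without a subscript is Euclidean.
For $\theta\in\cF^\circ$ put
\[
\chi(\theta)=\max\{\nabla L(\theta)^\top d:\ Ad=0,\ \|d\|_\theta\le1\}.
\]
As in \cite{WWG}, $\theta$ is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) if $\chi(\theta)\le\epsilon$.
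It is an $\epsilon$-approximate second-order stationary point ($\epsilon$-SOSP) if also $d^\top\nabla^2L(\theta)d\ge-\sqrt\epsilon\,\|d\|_\theta^2$ whenever $Ad=0$.
Unlike those of \cite{HL}, these definitions do not require dual feasibility.

CRNAS has parameters $M>0$, $\alpha\in(0,1)$, and $\eta>0$.
From $\theta^0\in\cF^\circ$ it sets $\theta^{k+1}=\theta^k+s^k$, where
\begin{equation}\label{eq:step}
s^k\in\arg\min_{As=0,\ \|s\|_{\theta^k}\le1-\alpha}
\Big(\nabla L(\theta^k)^\top s+\frac12s^\top\nabla^2L(\theta^k)s+\frac M6\|s\|_{\theta^k}^3\Big).
\end{equation}
We write $r_k=\|s^k\|_{\theta^k}$ and $\rho=\min\{1-\alpha,1/2\}$.
The method stops and returns $\theta^{k+1}$ once $r_k<\eta$.

\subsection{Overview of the Complexity Analysis}

The bound of \cite[Theorem 2.2]{WWG} is proved with $M=2\beta$ under the following condition.

\begin{assumption}\label{as:global}
For all $x,y\in{\rm int}(\cK)$,
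\begin{equation}\label{eq:lip}
\|\nabla^2L(y)-\nabla^2L(x)\|^*_x\le\beta\|y-x\|_x .
\end{equation}
\end{assumption}

For any $\beta\ge0$, this holds exactly when $L$ is a polynomial of degree at most two (Lemma~\ref{lem:quad}).
All of our examples are of that kind.
For the upper bounds we allow a larger class, in which \eqref{eq:lip} is only required locally, as in \cite{HL}.

\begin{assumption}\label{as:poly}
The set $\cF$ is compact, $L$ is a polynomial of degree at most $D$, and $\max_\cF L-\min_\cF L\le1$.
Inequality \eqref{eq:lip} holds with $\beta=M/2$ for all $x,y\in\cF^\circ$ with $\|y-x\|_x\le1-\alpha$.
\end{assumption}

Since $[\nabla^2B]^{-1}$ is bounded on bounded sets, every polynomial of degree at most $D$ on a compact $\cF$ satisfies Assumption~\ref{as:poly} after multiplication by a small positive constant.

Let $\mathcal N_\cK(\epsilon)$ be the supremum of the first index $k$ at which the sequence \eqref{eq:step} reaches an $\epsilon$-SOSP.
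The supremum is over all $(A,b,L)$ satisfying Assumption~\ref{as:poly}, all $\theta^0\in\cF^\circ$, and all choices of minimizers in \eqref{eq:step}.

\begin{theorem}\label{thm:main}
Fix $M>0$, $\alpha\in(0,1)$, $D\ge2$, and $n$. As $\epsilon\to0$,
\[
\mathcal N_\cK(\epsilon)=
\begin{cases}
\Theta(\epsilon^{-1/2}) & \text{if }\cK=\R^n_+,\ n\ge2,\\
\Theta(\epsilon^{-5/4}) & \text{if }\cK=\mathcal L^n,\ n\ge3,\\
\Theta(\epsilon^{-3/2}) & \text{if }\cK=\mathcal S^n_+,\ n\ge9.
\end{cases}
\]
The upper bounds also hold for the stopping time of CRNAS with
$\eta=\min\{\rho,\sqrt{\epsilon/(2M)},\sqrt\epsilon/(6M)\}$, and the returned point is an $\epsilon$-SOSP.
The lower bounds hold for problems that also satisfy Assumption~\ref{as:global}, and even for reaching an $\epsilon$-FOSP.
\end{theorem}

The threshold $\eta$ has order $\epsilon^{1/2}$, as the proof in \cite{WWG} requires; the power $\epsilon^{-1/2}$ in the statement there is a misprint.
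Theorem~\ref{thm:main} follows from Lemma~\ref{lem:step} and the three theorems below.
Each example extends to larger $n$ by fixing the extra coordinates at one, at zero, or at an identity block, respectively.

\section{Case Study I: The Non-negative Orthant}\label{sec:lp}

\subsection{Problem Description}
Here $\cF$ is a polytope, and we make no non-degeneracy assumption.
The worst dependence on $\epsilon$ already occurs for
\begin{equation}\label{eq:lp}
\min\ \theta_1\quad\text{s.t.}\quad\theta_1+\theta_2=1,\ \theta\in\R^2_+ .
\end{equation}

\subsection{Results}
\begin{theorem}\label{thm:lp}
Let $\cK=\R^n_+$.
Under Assumption~\ref{as:poly}, CRNAS stops within $1+12/(M\rho^3)+C/\eta$ iterations, where $C$ depends only on $n$ and $D$.
On \eqref{eq:lp} with $\theta^0_1=4\epsilon\le1/2$, no iterate $\theta^k$ with $k\le\sqrt{M/(32\epsilon)}$ is an $\epsilon$-FOSP.
\end{theorem}

The usual analysis allows the method to spend its whole range of objective values on decreases of size $\epsilon^{3/2}$.
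On a polytope, however, the values that $L$ takes on $\{\chi\le\epsilon\}$ fill only a bounded number of intervals of length $O(\epsilon)$.
This saves a factor of $1/\epsilon$.
The proof is in Appendix~\ref{app:lp}.

\section{Case Study II: The Second-Order Cone}\label{sec:soc}

\subsection{Problem Description}
Now $\cF$ is an ellipsoid.
Our example is a least squares problem on the unit disk:
\begin{equation}\label{eq:soc}
\min\ \tfrac12\big((x_1-\kappa)^2+x_2^2\big)\quad\text{s.t.}\quad(1,x_1,x_2)\in\mathcal L^3,
\qquad\kappa=(50M\epsilon)^{1/4}.
\end{equation}

\subsection{Results}
\begin{theorem}\label{thm:soc}
Let $\cK=\mathcal L^n$ and $\eta\le\rho$.
Under Assumption~\ref{as:poly}, CRNAS stops within $C\eta^{-5/2}$ iterations, where $C$ depends only on $n,D,M,\alpha$.
There is $c=c(M,\alpha)>0$ such that, for all small $\epsilon$, problem \eqref{eq:soc} has a starting point from which no iterate $\theta^k$ with $k\le c\,\epsilon^{-5/4}$ is an $\epsilon$-FOSP.
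\end{theorem}

Informally, a tangential step of local length $\sqrt\epsilon$ uses up a fraction of order $\epsilon$ of the distance to the circle.
A bounded inward gradient can restore this loss only when that distance is at least of order $\epsilon^{3/2}$.
At this depth, a step has Euclidean length of order $\epsilon^{5/4}$.
The proof is in Appendix~\ref{app:soc}.

\section{Case Study III: The Semidefinite Cone}\label{sec:sdp}

\subsection{Problem Description}
In the nine variables $t,q,f_1,f_2,a_1,a_2,z_1,z_2,z_3$, let
\[
X_1=\begin{pmatrix}1&q&t\\q&a_1&f_1\\t&f_1&z_1\end{pmatrix},\qquad
X_2=\begin{pmatrix}1&q&f_1\\q&a_2&f_2\\f_1&f_2&z_2\end{pmatrix},\qquad
X_3=\begin{pmatrix}a_2&a_1\\a_1&z_3\end{pmatrix},
\]
and $X_4=\frac14-a_2-z_1-z_2-z_3$. We consider
\begin{equation}\label{eq:sdp}
\min\ -t\quad\text{s.t.}\quad{\rm Diag}(X_1,X_2,X_3,X_4)\in\mathcal S^9_+ .
\end{equation}
These matrices form an affine space, so \eqref{eq:sdp} has the form \eqref{eq:problem}.
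A strictly feasible point is $t=q=f_1=f_2=0$, $a_1=1/40$, $a_2=z_1=z_2=z_3=1/20$.
Feasibility gives $a_2,z_i\in[0,1/4]$, $a_1^2\le a_2z_3$, and $t^2\le z_1$.
So $\cF$ is compact and $|t|\le1/2$, and both assumptions hold for every $M$.

\subsection{Results}
\begin{theorem}\label{thm:sdp}
For every $M>0$ and $\alpha\in(0,1)$ there is $c>0$ with the following property.
For all small $\epsilon$, problem \eqref{eq:sdp} has a non-empty relatively open set of starting points from which no iterate $\theta^k$ with $k\le c\,\epsilon^{-3/2}$ is an $\epsilon$-FOSP.
\end{theorem}

The idea is to let a symmetry absorb the loss of slack.
The constraints $X_1,X_2,X_3\succeq0$ are preserved by translating $t$ and by rescaling $q$, with matching changes in the other variables.
Along our trajectory, $t$ advances steadily while $q$ decays geometrically.
The slacks lost to curvature shrink at the same rate as the rescaling, so the method meets almost the same local geometry at every step.
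The slack in $z_1$ is not affected by the rescaling, and the steps are aligned so that they do not consume it to leading order.
The proof is in Appendices~\ref{app:face}--\ref{app:orbit}.

The starting point has to depend on $\epsilon$.
For a fixed start, Lemma~\ref{lem:step} gives $\sum_kr_k^3<\infty$, hence $\min_{k\le K}r_k=o(K^{-1/3})$, and so $o(\epsilon^{-3/2})$ iterations suffice.
This is the argument of Gratton, Sim, and Toint \cite{GST}.

\section{Conclusion}\label{sec:concl}

The exponent $3/2$ of \cite{WWG} cannot be lowered, even for one fixed semidefinite program.
For normalized polynomial problems of fixed size on compact feasible sets, it can be lowered to exactly $5/4$ on a second-order cone and to exactly $1/2$ on the orthant.

These results have limits.
The lower bounds concern CRNAS in exact arithmetic, from carefully chosen starts near the boundary; they are not bounds for all algorithms.
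The constants in the upper bounds depend on the dimension and the degree, and we have not estimated them.
Those bounds do not cover non-polynomial objectives, such as the Hill and logistic models fitted in \cite{WWG}.
We leave open the exponents for products of second-order cones and for $\mathcal S^n_+$ with $3\le n\le8$.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix}

Appendices~\ref{app:basic} and \ref{app:values} collect general tools; Appendices~\ref{app:lp} and \ref{app:soc} treat the orthant and the second-order cone; Appendices~\ref{app:face}--\ref{app:orbit} treat the semidefinite program and can be read on their own.

\subsection{Basic Estimates}\label{app:basic}

\begin{lemma}\label{lem:quad}
For any $\beta\ge0$, Assumption~\ref{as:global} holds if and only if $\nabla^2L$ is constant on ${\rm int}(\cK)$.
\end{lemma}
\begin{proof}
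Sufficiency is clear.
Since $\nabla^2B(\tau x)=\tau^{-2}\nabla^2B(x)$, inequality \eqref{eq:lip} at $\tau x$ and $y$ reads
$\tau^2\|\nabla^2L(y)-\nabla^2L(\tau x)\|_x^*\le\beta\|y/\tau-x\|_x$.
So $\nabla^2L(y)=\lim_{\tau\to\infty}\nabla^2L(\tau x)$ for every $y$.
\end{proof}

The next lemma restates the estimates of \cite[Appendix A.1]{WWG}.
We use the standard fact \cite[Theorem 2.1.1]{NN} that $r=\|y-x\|_x<1$ implies $y\in{\rm int}(\cK)$ and $(1-r)\|d\|_x\le\|d\|_y$ for all $d$.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:poly} hold, and put $g^k=\nabla L(\theta^k)+\nabla^2L(\theta^k)s^k$.
\begin{enumerate}
\item[(a)] $L(\theta^k)-L(\theta^{k+1})\ge Mr_k^3/12$. So at most $12/(MR^3)$ steps have $r_k\ge R$.
\item[(b)] There is $\lambda_k\ge Mr_k/2$, with equality if $r_k<1-\alpha$, such that $(g^k+\lambda_k\nabla^2B(\theta^k)s^k)^\top d=0$ whenever $Ad=0$.
\item[(c)] If $r_k<\rho$, then $\chi(\theta^{k+1})\le2Mr_k^2$, and $d^\top\nabla^2L(\theta^{k+1})d\ge-6Mr_k\|d\|^2_{\theta^{k+1}}$ whenever $Ad=0$.
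\end{enumerate}
\end{lemma}
\begin{proof}
Integrate \eqref{eq:lip} along the step.
The quadratic Taylor model has error at most $Mr_k^3/12$ at $\theta^{k+1}$, and $\|\nabla L(\theta^{k+1})-g^k\|^*_{\theta^k}\le Mr_k^2/4$.
The optimal value of \eqref{eq:step} is at most zero, which gives (a).
Part (b) is the first-order optimality condition of \eqref{eq:step}.

If $r_k<\rho$ and $Ad=0$, then (b) gives $|\nabla L(\theta^{k+1})^\top d|\le\frac34Mr_k^2\|d\|_{\theta^k}$.
The second-order condition of \eqref{eq:step} gives $d^\top\nabla^2L(\theta^k)d\ge-Mr_k\|d\|_{\theta^k}^2$.
Now (c) follows from \eqref{eq:lip} and $\|d\|_{\theta^k}\le2\|d\|_{\theta^{k+1}}$.
\end{proof}

With $\eta$ as in Theorem~\ref{thm:main}, part (c) shows that the returned point is an $\epsilon$-SOSP.
Part (a) gives the upper bound $O(\epsilon^{-3/2})$ on every cone.

\subsection{Near-Critical Values}\label{app:values}

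We first turn a bound on near-critical values into a bound on steps.

\begin{lemma}\label{lem:count}
Let Assumption~\ref{as:poly} hold, and let $Z\subseteq\cF^\circ$ and $\Gamma\ge1$.
Suppose that, for every $\zeta>0$, the set $L(\{\theta\in Z:\chi(\theta)\le\zeta\})$ is covered by $N$ intervals of length at most $\Gamma\zeta$.
Then at most $194N\Gamma/\eta$ indices satisfy $\eta\le r_k<\rho$ and $\theta^{k+1}\in Z$.
\end{lemma}
\begin{proof}
Consider those indices with $R\le r_k<2R$, where $R=2^j\eta<1$.
By Lemma~\ref{lem:step}, $\chi(\theta^{k+1})\le8MR^2$, and the values $L(\theta^{k+1})$ are at least $MR^3/12$ apart.
Each interval contains at most $1+96\Gamma/R\le97\Gamma/R$ of them.
Sum over $j\ge0$.
\end{proof}

To construct such covers, we use two standard facts from \cite[Chapters 3, 6, and 7]{vdD}.
First, a semialgebraic family of non-empty sets has a semialgebraic selection.
Second, in a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, and on each of these intervals the function is $C^1$ and monotone.

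\begin{lemma}\label{lem:select}
Let $(Z_\pi,L_\pi)$ be a semialgebraic family of subsets of $\R^m$ and polynomials on $\R^m$.
Let $\phi_1,\dots,\phi_l$ be semialgebraic functions defined on all the $Z_\pi$.
There is $N$, independent of $\pi$, such that $L_\pi(Z_\pi)$ is a union of at most $N$ points and open intervals.
Each of these intervals carries a $C^1$ curve $x(\tau)\in Z_\pi$ with $L_\pi(x(\tau))=\tau$.
Along it, each $f(\tau)=\phi_j(x(\tau))$ is $C^1$ and monotone, and satisfies $P(\tau,f(\tau))=0$ for some non-zero polynomial $P$ of degree at most $N$.
\end{lemma}
\begin{proof}
Select $x(\pi,\tau)\in Z_\pi\cap L_\pi^{-1}(\tau)$.
Apply the second fact to its coordinates and to the $\phi_j(x(\pi,\cdot))$.
The graph of $\phi_j(x(\pi,\cdot))$ is described by the signs of a fixed finite list of polynomials in $(\pi,\tau,f)$.
It has empty interior in the plane, so each of its points is a zero of a listed polynomial that does not vanish identically for this $\pi$.
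Let $P$ be the product of all such polynomials.
\end{proof}

We also need to know that an algebraic function cannot grow exponentially for long.

\begin{lemma}\label{lem:growth}
Let $f>0$ be $C^1$ on a bounded open interval $I$, with $(\log f)'\ge1/\zeta>0$.
If $P(\tau,f(\tau))=0$ for a non-zero polynomial $P$ of degree at most $N$, then $|I|\le C_N\zeta$.
\end{lemma}
\begin{proof}
Put $T=|I|$ and rescale $I$ to $(0,1)$, so that $(\log f)'\ge T/\zeta$.
Write $P=\sum_jP_j(\tau)f^j$, keeping only the non-zero $P_j$.
Together they have at most $R=N(N+1)$ complex roots.
The set $E$ of points of $(0,1)$ at distance at least $1/(4R)$ from all these roots has measure at least $1/2$.
Fix $\tau_0\in E$.
Factoring $P_j$ shows that $|P_j(\tau)/P_j(\tau_0)|$ lies between $(1+4R)^{-N}$ and $(1+4R)^N$ on $E$.

At $\tau\in E$ the terms $P_j(\tau)f(\tau)^j$ are non-zero and sum to zero.
So the two largest in modulus, with indices $i\ne j$, differ by a factor of at most $N$.
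Hence $\log f(\tau)$ is within a constant depending on $N$ of $(i-j)^{-1}\log|P_j(\tau_0)/P_i(\tau_0)|$.
There are at most $(N+1)^2$ such numbers, so the measure of $(\log f)(E)$ is bounded in terms of $N$.
This measure is at least $T/(2\zeta)$.
\end{proof}

\subsection{Complexity Analysis on the Orthant}\label{app:lp}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The sets $\{\theta\in\cF^\circ:\chi(\theta)\le\zeta\}$ form a semialgebraic family.
Its parameters are $\zeta$, the coefficients of $L$, and $(A,b)$, where we may take $A$ to have $n$ rows.
Apply Lemma~\ref{lem:select} with the coordinates $\theta_i$ and the $2^n$ products $\prod_i\theta_i^{\pm1}$ as the $\phi_j$.
On each resulting curve every coordinate is monotone.
So, for one of these products $f$,
\[
1=\nabla L(\theta)^\top\theta'\le\zeta\|\theta'\|_\theta\le\zeta\sum_i\frac{|\theta_i'|}{\theta_i}=\zeta(\log f)' .
\]
By Lemma~\ref{lem:growth}, each interval has length at most $C_N\zeta$, where $N$ depends only on $n$ and $D$.
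The upper bound follows from Lemma~\ref{lem:count} with $Z=\cF^\circ$ and Lemma~\ref{lem:step}(a) with $R=\rho$.

For \eqref{eq:lp} we have $\chi=(\theta_1^{-2}+\theta_2^{-2})^{-1/2}\in[\theta_1/\sqrt2,\theta_1]$ when $\theta_1\le1/2$.
A step has length $r\le\sqrt{2\chi/M}$ and lowers $\theta_1$ by $r\chi\le\sqrt{2/M}\,(4\epsilon)^{3/2}$.
So $\theta_1^k\ge2\epsilon$ and $\chi(\theta^k)>\epsilon$ for $k\le\sqrt{M/(32\epsilon)}$.
\end{proof}

\subsection{Complexity Analysis on the Second-Order Cone}\label{app:soc}

Since $\cF$ is compact, the form $\theta_1^2-\theta_2^2-\dots-\theta_n^2$ is negative definite on ${\rm Null}(A)$.
So there are affine coordinates $x\in\R^m$, $m<n$, in which $\cF$ is the unit ball and, up to a constant, $B=-\log h$ with $h=1-\|x\|^2$.
Neither CRNAS nor $\chi$ depends on the choice of coordinates.
We have $\nabla^2B=2I/h+4xx^\top/h^2$.

Consider one step, drop the index $k$, and put $\sigma=2x^\top s/h$.
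Then $r^2=2\|s\|^2/h+\sigma^2$.
Writing $h^+$ for the next value of $h$, we get
\begin{equation}\label{eq:h}
\frac{h^+}h=1-\sigma-\frac{r^2-\sigma^2}2,\qquad\|s\|\le r\sqrt{h/2},\qquad|\sigma|\le r .
\end{equation}
Lemma~\ref{lem:step}(b) reads $g=-2\lambda(s+\sigma x)/h$.
Taking inner products with $x$ and $s$ gives
\begin{equation}\label{eq:g}
x^\top g=-\lambda\sigma(1+\|x\|^2)/h,\qquad s^\top g=-\lambda r^2 .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:soc}]
The oscillation over the unit ball is a norm on the polynomials of degree at most $D$ modulo constants.
Hence $\|g\|\le G$ for some $G=G(n,D)$.
By \eqref{eq:h}, \eqref{eq:g}, and $\lambda\ge Mr/2$, every step with $r\ge\eta$ satisfies
\[
|\sigma|\le\frac{Gh}{Mr},\qquad h\ge\frac{M^2\eta^4}{2G^2}.
\]
Put $\delta=M\eta^3/(8G)$.
If $r\ge\eta$ and $h\le\delta$, then $|\sigma|\le r^2/8$, and \eqref{eq:h} gives $h^+\le(1-\eta^2/4)h$.
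In view of the lower bound on $h$, the method stops within $O(\eta^{-2}\log(1/\eta))$ steps of first reaching $h\le\delta$.

If instead $h>\delta$ and $r<\rho$, then \eqref{eq:h} puts the next iterate in $Z=\{h\ge\delta/4\}$.
Apply Lemma~\ref{lem:select} to the sets $\{x\in Z:\chi(x)\le\zeta\}$, with parameters $\delta$, $\zeta$, and the coefficients of $L$.
Take the coordinates $x_i$ and $\sqrt h$ as the $\phi_j$.
On each resulting curve,
\[
1\le\zeta\|x'\|_x\le\frac{\zeta}{\sqrt h}\Big(\sqrt2\,\|x'\|+2|(\sqrt h)'|\Big)
\le\frac{2\zeta}{\sqrt\delta}\Big(\sqrt2\sum_i|x_i'|+2|(\sqrt h)'|\Big).
\]
The functions $x_i$ and $\sqrt h$ are monotone and bounded by one in modulus.
Integrating shows that each interval has length $O(\zeta/\sqrt\delta)$.
By Lemma~\ref{lem:count}, there are $O(\delta^{-1/2}\eta^{-1})=O(\eta^{-5/2})$ such steps with $r\ge\eta$.
Finally, only $O(1)$ steps have $r\ge\rho$.
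\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:soc}]
For small $\kappa$, the objective of \eqref{eq:soc} takes values in $[0,1]$ on the disk, so both assumptions hold.
The subproblem \eqref{eq:step} is strictly convex, so the step is unique and continuous in $x$.
Write $h=\kappa^6H$, and consider the region
\[
x_2\ge\tfrac12,\qquad H_-\le H\le H_+,\qquad\text{where } H_-=\frac1{256M^2},\quad H_+=\frac1{M^2}.
\]
All estimates below are uniform on this region as $\kappa\to0$.

The matrix $[\nabla^2B]^{-1}$ has eigenvalue $h/2$ orthogonally to $x$, and an eigenvalue $O(h^2)$ along $x$.
The component of $\nabla L$ orthogonal to $x$ has length $\kappa x_2/\|x\|$.
Therefore
\[
\chi=(1+o(1))\,\kappa^4x_2\sqrt{H/2}\ \ge\ (1+o(1))\,\frac{50\epsilon}{32\sqrt2}\ >\ \epsilon .
\]
Since $g=\nabla L+s$, we have $\lambda r=\|g\|_x^*=\chi+O(h)$.
So $r=O(\kappa^2)$, and hence $\lambda=Mr/2$.
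Also $x^\top g=1+o(1)$.
Together with \eqref{eq:g}, these facts give
\[
r=(1+o(1))R\kappa^2,\qquad\sigma=-(1+o(1))\frac{H\kappa^4}{MR},\qquad\text{where }R^2=\frac{x_2\sqrt{2H}}M .
\]
By \eqref{eq:h}, $\|s\|=O(\kappa^5)$ and
\[
\frac{h^+}h-1=\frac{R^2\kappa^4}2\left[\Big(\frac{2M^2H}{x_2^6}\Big)^{1/4}-1+o(1)\right].
\]
The right side is positive at $H=H_+$ and negative at $H=H_-$.

Start from $(0,\sqrt{1-\kappa^6H_0})$ with $H_0\in[H_-,H_+]$, and let $K=\lfloor c_0\kappa^{-5}\rfloor$.
For a small constant $c_0$, the inequality $x_2\ge1/2$ persists up to time $K$ as long as $H$ has stayed in $[H_-,H_+]$.
Let $I_+$ and $I_-$ be the sets of $H_0$ for which $H$ leaves this interval by time $K$, with first exit above and below, respectively.
They are disjoint, and $H_\pm\in I_\pm$.

An orbit that first exits above has $H>H_-$ at all earlier times, because equality would force an exit below at the next step.
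By continuity, $I_+$ is relatively open, and so is $I_-$.
Since $[H_-,H_+]$ is connected, some $H_0$ lies in neither set.
Its orbit stays in the region up to time $K=\Omega(\epsilon^{-5/4})$.
\end{proof}

\subsection{Reducing the Semidefinite Program to a Face}\label{app:face}

From now on, implied constants may depend on $M$ and $\alpha$. Put
\[
\varphi=\frac{1+\sqrt5}2,\qquad\mu=2\varphi-2,\qquad\gamma_*=4\varphi^2,\qquad
\omega=\frac{2\epsilon}{\gamma_*^2M},\qquad\ell=\gamma_*^2M\sqrt{2\omega}.
\]
We denote the components of a direction $d$ by $\Delta t,\Delta q$, and so on.
Let $d(\theta)$ minimize $-\Delta t+\frac12\|d\|_\theta^2$.
Since the objective is linear, $\chi(\theta)^2$ is the $t$-component of $d(\theta)$, and the CRNAS step is
\begin{equation}\label{eq:linstep}
s=\min\big\{1-\alpha,\sqrt{2\chi/M}\big\}\;d(\theta)/\chi .
\end{equation}

Let $\cG\subset\cF$ be the set on which $X_1,X_2,X_4$ are positive definite and
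\[
a_1=(1+\mu\omega)a_2,\qquad z_3=(1+\mu\omega)^2a_2 .
\]
On $\cG$ the block $X_3$ has rank one.
At points of $\cG$ we define $d$, $\chi$, and $s$ by the same formulas, but with directions tangent to $\cG$ and the local norm of
\[
\tilde B=-\log\det X_1-\log\det X_2-\log a_2-\log X_4 .
\]
These steps have local length less than one, so they stay in $\cG$.

\begin{lemma}\label{lem:face}
If $\theta\in\cF^\circ$ tends to $\bar\theta\in\cG$, then $\chi(\theta)\to\chi(\bar\theta)$, and the next iterate from $\theta$ tends to the next iterate from $\bar\theta$.
\end{lemma}
\begin{proof}
Put $p=a_1/a_2$ and $\delta=z_3-a_1^2/a_2$, so that $p\to1+\mu\omega$ and $\delta\downarrow0$.
Diagonalizing $X_3$ by a congruence gives
\[
\|d\|_\theta^2=d^\top\nabla^2\tilde B(\theta)d+\frac{2(\Delta a_1-p\Delta a_2)^2}{a_2\delta}+\frac{(\Delta z_3-2p\Delta a_1+p^2\Delta a_2)^2}{\delta^2}.
\]
The first form is positive definite in all nine variables and continuous at $\bar\theta$.
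The minimum defining $d(\theta)$ is at most zero.
So $d(\theta)$ is bounded, and both numerators tend to zero at $d(\theta)$.
Thus every limit point of $d(\theta)$ is tangent to $\cG$.

Conversely, every tangent direction is a limit of directions for which both numerators vanish, as one sees by adjusting $\Delta a_1$ and $\Delta z_3$.
Comparing values shows that every limit point solves the problem defining $d(\bar\theta)$.
So $d(\theta)\to d(\bar\theta)$.
Since $t$ is not constant on $\cG$, we have $\chi(\bar\theta)>0$, and \eqref{eq:linstep} completes the proof.
\end{proof}

\subsection{One Step in Moving Coordinates}\label{app:onestep}

For $p,\nu>0$ and $m\in\R$, define
\[
S(p,m,\nu)=\begin{pmatrix}1&0\\m&1\end{pmatrix}\begin{pmatrix}\nu&0\\0&1/p\end{pmatrix}\begin{pmatrix}1&m\\0&1\end{pmatrix}.
\]
This is a smooth one-to-one parametrization of the positive definite $2\times2$ matrices.
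Its derivative in the direction $(p',m',\nu')$ is
\begin{equation}\label{eq:Sprime}
S'=\begin{pmatrix}1&0\\m&1\end{pmatrix}\begin{pmatrix}\nu'&\nu m'\\\nu m'&-p'/p^2\end{pmatrix}\begin{pmatrix}1&m\\0&1\end{pmatrix}.
\end{equation}
At a point of $\cG$ with $q>0$, let $\xi_1=(q,t)^\top$ and $\xi_2=(q,f_1)^\top$.
Define $S_i=S(p_i,m_i,\nu_i)$, $i=1,2$, by
\begin{equation}\label{eq:coords}
X_i=\begin{pmatrix}1&\xi_i^\top\\\xi_i&\xi_i\xi_i^\top+\omega T_iS_iT_i^\top\end{pmatrix},\qquad
T_1=\begin{pmatrix}-q&0\\0&\ell\end{pmatrix},\qquad
T_2=q\begin{pmatrix}-1&0\\-t&\ell\end{pmatrix}.
\end{equation}
Then $a_i=q^2(1+\omega\nu_i)$, so the relation between $a_1$ and $a_2$ becomes $\nu_1=\nu_2+\mu+\mu\omega\nu_2$.
The point is therefore determined by $t$, $q$, and
\[
\psi=(p_1,m_1,p_2,m_2,\nu_2).
\]
Let $\Psi$ be a fixed small closed ball around
\[
\psi^*=(1,\ 1,\ 2\varphi^2,\ \varphi/2,\ 2).
\]
Given $\psi\in\Psi$, $t\in[0,1/4]$, and $q\in(0,1/8]$, formula \eqref{eq:coords} defines first $X_1$ and then $X_2$.
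With $z_3=(1+\mu\omega)^2a_2$ we get $X_4=\frac14-t^2-q^2(2+t^2)+O(\omega)\ge\frac18$.
So, for small $\omega$, all such triples describe points of $\cG$.

We now define the limiting dynamics.
For $\psi\in\Psi$, put $\nu_1=\nu_2+\mu$ and $E=\nu_1^{-2}+\nu_2^{-2}$.
Let $u,w,y_1,y_2$ solve
\begin{equation}\label{eq:uw}
y_i=p_i(u-m_iw),\qquad y_1+y_2=1,\qquad m_1y_1+m_2y_2=w\Big(\frac1{\nu_1}+\frac1{\nu_2}\Big).
\end{equation}
These are the optimality conditions for minimizing $-u+\frac12\sum_i[w^2/\nu_i+p_i(u-m_iw)^2]$.
So the solution is unique and smooth in $\psi$, and $u>0$.
Put $\gamma=\gamma_*u^{-1/4}$ and define $F(\psi)\in\R^5$ by
\begin{equation}\label{eq:F}
\begin{gathered}
F_1=\gamma y_1^2,\qquad
F_2=\frac{y_2}{p_1}-\frac{\gamma wy_1}{p_1\nu_1}-wm_1,\qquad
F_3=\gamma y_2^2-2wp_2,\\
F_4=u-\frac{\gamma wy_2}{p_2\nu_2},\qquad
F_5=\frac2E\Big(m_1y_2+\frac w{\nu_1}+\frac w{\nu_2}\Big)-\gamma w^2 .
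\end{gathered}
\end{equation}

\begin{lemma}\label{lem:onestep}
Uniformly for $\psi\in\Psi$, $t\in[0,1/4]$, and $q\in(0,1/8]$, we have $\chi=2\epsilon(\sqrt u+O(\omega))$.
The next iterate on $\cG$ depends continuously on $(\psi,t,q)$ and satisfies
\[
t^+=t+\omega\ell(\gamma u+O(\omega)),\qquad
q^+=q(1-\omega\gamma w+O(\omega^2)),\qquad
\psi^+=\psi+\omega\gamma F(\psi)+O(\omega^2).
\]
\end{lemma}

\begin{proof}
Continuity follows from \eqref{eq:linstep}.
Within this proof, $u,w,\gamma,\nu_1$ denote exact quantities.
We show that they differ by $O(\omega)$ from those defined above.

{\it Tangent directions.}
Write the change in $\xi_i$ as $\Delta\xi_i=\omega T_iv_i$.
Write the change in the lower right block of $X_i$ as
\[
\xi_i\Delta\xi_i^\top+\Delta\xi_i\xi_i^\top+\omega^2T_iS_i'T_i^\top,
\]
with $S_i'$ as in \eqref{eq:Sprime}. Let $v_1=(w,u)^\top$ and $u_1=u$.
The two blocks share the entries $q$ and $f_1$, and $\Delta a_i=q^2(-2\omega w+\omega^2\nu_i')$.
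So tangency to $\cG$ means
\[
v_2=(w,u_2)^\top,\qquad u_2=u-\omega(m_1\nu_1'+\nu_1m_1'),\qquad\nu_1'=(1+\mu\omega)\nu_2'-2\mu w,
\]
and $\Delta z_3$ is determined by $\Delta a_2$.
The seven free parameters are $w$, $u$, and $\psi'=(p_1',m_1',p_2',m_2',\nu_2')$.

A congruence takes $X_i$ to ${\rm Diag}(1,\omega S_i)$.
Hence this block contributes $2\omega v_i^\top S_i^{-1}v_i+\omega^2\tr((S_i^{-1}S_i')^2)$ to the squared local norm.
Dividing the whole squared norm by $2\omega$ gives
\[
Q=\sum_{i=1}^2\Big[\frac{w^2}{\nu_i}+p_i(u_i-m_iw)^2\Big]
+\frac\omega2\sum_{i=1}^2\Big[\frac{(\nu_i')^2}{\nu_i^2}+2p_i\nu_i(m_i')^2+\frac{(p_i')^2}{p_i^2}\Big]
+\frac\omega2(\Lambda_1^2+\Lambda_2^2),
\]
where $\Lambda_1=\Delta a_2/(\omega a_2)$ and $\Lambda_2=\Delta X_4/(\omega X_4)$.
Both are linear forms in $(w,u,\omega\psi')$ with bounded coefficients.
Indeed, $\Lambda_1=(-2w+\omega\nu_2')/(1+\omega\nu_2)$, while $X_4\ge1/8$ and the $\xi_i$ and $T_i$ are bounded.

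{\it The direction of the step.}
Since $\Delta t=\omega\ell u$, the step is a positive multiple $\gamma$ of the minimizer of $-u+Q/2$.
Write its seven linear optimality conditions, and divide the five that come from $\psi'$ by $\omega$.
The coefficients of the resulting system are within $O(\omega)$ of those of \eqref{eq:uw} together with
\begin{equation}\label{eq:primes}
p_1'=p_2'=m_2'=0,\qquad m_1'=\frac{y_2}{p_1},\qquad
\frac{\nu_2'-2\mu w}{\nu_1^2}+\frac{\nu_2'}{\nu_2^2}=2m_1y_2,
\end{equation}
after multiplying rows by factors bounded above and below.
This limit system is block triangular and uniformly invertible on $\Psi$.
So the minimizer is within $O(\omega)$ of its solution.

{\it The length of the step.}
At the minimizer $Q=u$, so its local norm is $\sqrt{2\omega u}$.
Therefore
\[
\chi=\frac{\omega\ell u}{\sqrt{2\omega u}}=\gamma_*^2M\omega\sqrt u=2\epsilon\sqrt u .
\]
For small $\epsilon$ the step has length $\sqrt{2\chi/M}$, which gives $\gamma=\gamma_*u^{-1/4}$.
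Also $t^+=t+\omega\ell\gamma u$ and $q^+=q(1-\omega\gamma w)$.

{\it The new coordinates.}
Taking the Schur complement of the corner entry of the new $X_i$, we find
\[
S_i^+=C_i\big(S_i+\omega\gamma S_i'-\omega\gamma^2v_iv_i^\top\big)C_i^\top,\qquad C_i=(T_i^+)^{-1}T_i,
\]
where
\[
C_1=\begin{pmatrix}(1-\omega\gamma w)^{-1}&0\\0&1\end{pmatrix},\qquad
C_2=\frac1{1-\omega\gamma w}\begin{pmatrix}1&0\\\omega\gamma u&1\end{pmatrix}.
\]
By \eqref{eq:Sprime} and \eqref{eq:primes}, the three contributions to $(\psi^+-\psi)/(\omega\gamma)$ are, up to $O(\omega)$,
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
 & p_1 & m_1 & p_2 & m_2 & \nu_2\\\hline
S_i' & 0 & y_2/p_1 & 0 & 0 & 2(m_1y_2+\mu w/\nu_1^2)/E\\
-\gamma v_iv_i^\top & \gamma y_1^2 & -\gamma wy_1/(p_1\nu_1) & \gamma y_2^2 & -\gamma wy_2/(p_2\nu_2) & -\gamma w^2\\
C_i & 0 & -wm_1 & -2wp_2 & u & 2w\nu_2
\end{array}
\]
When $\nu_1=\nu_2+\mu$ we have $\mu/\nu_1^2+E\nu_2=1/\nu_1+1/\nu_2$.
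So the columns sum to \eqref{eq:F}.
\end{proof}

\subsection{The Equilibrium and its Spectrum}\label{app:equil}

\begin{lemma}\label{lem:equil}
At $\psi^*$ we have $u=w=1$ and $F=0$.
Every eigenvalue of the Jacobian $J$ of $\gamma F$ at $\psi^*$ that has zero real part is algebraically simple.
\end{lemma}

\begin{proof}
Put $e=1/(2\varphi^2)=(3-\sqrt5)/4$. At $\psi^*$,
\[
\nu_1=2\varphi,\qquad p_2=\frac1e,\qquad m_2=1-e=\frac1{\nu_1}+\frac1{\nu_2},\qquad
E=\frac{1+2e}4=\frac{\varphi+2}{4\varphi^2}.
\]
So $u=w=y_2=1$ and $y_1=0$ solve \eqref{eq:uw}, and $\gamma=4\varphi^2$.
Substitution in \eqref{eq:F} gives $F=0$.

Since $y_1=0$, the first row of $J$ vanishes.
The other four eigenvalues are $\gamma_*$ times those of the Jacobian $J_0$ of $(F_2,\dots,F_5)$ with $p_1=1$ held fixed.
It suffices to show that $J_0$ is non-singular and has non-zero trace.
Then zero is a simple eigenvalue of $J$.
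A repeated non-zero imaginary eigenvalue and its conjugate would make up the whole spectrum of $J_0$, which would force the trace to vanish.

Write the variation of $(m_1,p_2,m_2,\nu_2)$ as $(x_1,x_2/e,x_3,x_4)$, and that of $(u,w,y_2)$ as $(U,W,Y)$.
Linearizing \eqref{eq:uw} gives
\begin{equation}\label{eq:lin}
\begin{gathered}
U-W-x_1=-Y,\qquad U-(1-e)W-x_3=e(Y-x_2),\\
x_3-eY=(1-e)W-Ex_4 .
\end{gathered}
\end{equation}
The solution is
\[
U=-ex_2+2x_3+Ex_4,\qquad W=x_3+Ex_4+e(U-x_1),\qquad Y=x_1+W-U .
\]
The relative variations of $\gamma$ and $E$ are $-U/4$ and $-2x_4/\sqrt5$.
So, in the coordinates $x$,
\begin{equation}\label{eq:J0}
J_0x=\begin{pmatrix}
2\varphi Y-U\\[2pt]
4Y-2W-\frac12U-2x_2\\[2pt]
\frac54U-Y-W+x_2+\frac12x_4\\[2pt]
\gamma_*\big(\frac14U-2W\big)+\frac2E\big((1-e)W+Y+x_1\big)+\big(2+\frac{12}{\sqrt5}\big)x_4
\end{pmatrix}.
\end{equation}
The diagonal entries of $J_0$ are
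\[
\varphi^2,\qquad-\frac{3\varphi}4,\qquad\sqrt5-\frac12,\qquad\frac{91\sqrt5}{40}-\frac{25}8,
\]
and their sum exceeds $5$.

Suppose that $J_0x=0$. The first three rows of \eqref{eq:J0} give
\[
U=(1+\sqrt5)Y,\qquad x_2=2Y-W-\tfrac14U,\qquad x_4=4W-2Y-2U .
\]
Adding the last two equations of \eqref{eq:lin} and substituting, we obtain
$(1-3e)W=(\frac12-\frac54e)U-(\frac12+e)Y$. Hence
\[
W=\frac{5+\sqrt5}{20}Y,\qquad x_4=-\Big(3+\frac9{\sqrt5}\Big)Y,\qquad x_1=U-W+Y=\frac{35+19\sqrt5}{20}Y .
\]
The three terms in the last row of \eqref{eq:J0} now add up to
\[
\Big(\frac{2\sqrt5}5+\frac{78+32\sqrt5}5-\frac{138+54\sqrt5}5\Big)Y=-(12+4\sqrt5)Y .
\]
So $Y=0$. Then $U=W=x_1=x_2=x_4=0$, and $x_3=0$ by \eqref{eq:lin}.
\end{proof}

\subsection{Constructing the Long Trajectory}\label{app:orbit}

The equilibrium is unstable, so we cannot simply start at $\psi^*$.
We choose the whole trajectory at once, by a finite-time form of the classical Lyapunov--Perron method.

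\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $\Pi$ be the spectral projection of $J$ for the eigenvalues with real part at most zero.
By Lemma~\ref{lem:equil}, there is $C_0$ such that
\[
\|\exp(\tau J)\Pi\|\le C_0,\qquad\|\exp(-\tau J)(I-\Pi)\|\le C_0\qquad\text{for all }\tau\ge0 .
\]
Let $\omega$ be small, and suppose that $\|\psi-\psi^*\|\le\sqrt\omega$, $t\in[0,1/4]$, and $q\in(0,1/8]$.
Lemmas~\ref{lem:onestep} and \ref{lem:equil} and Taylor's formula give a constant $C$ such that
\begin{equation}\label{eq:local}
\chi>\epsilon,\qquad0<t^+-t\le C\omega^{3/2},\qquad0<q^+<q,
\end{equation}
and
\begin{equation}\label{eq:rec}
\psi^+-\psi^*=\exp(\omega J)(\psi-\psi^*)+R(\psi,t,q),\qquad\|R\|\le C\omega^2,
\end{equation}
with $R$ continuous.
Choose $c_0>0$ with $c_0C\le1/4$ and $c_0CC_0\le1$, and put $K=\lfloor c_0\omega^{-3/2}\rfloor$.

Take any sequence $\psi_0,\dots,\psi_K$ in the closed ball of radius $\sqrt\omega$ around $\psi^*$.
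Set $t_0=0$ and $q_0=1/8$, and let $(t_{k+1},q_{k+1})$ be the value of $(t^+,q^+)$ at $(\psi_k,t_k,q_k)$.
By \eqref{eq:local}, these pairs remain in $[0,1/4]\times(0,1/8]$ for $k\le K$.
Put $R_j=R(\psi_j,t_j,q_j)$ and
\[
\hat\psi_k=\psi^*+\sum_{j=0}^{k-1}\exp\big((k-1-j)\omega J\big)\Pi R_j-\sum_{j=k}^{K-1}\exp\big((k-1-j)\omega J\big)(I-\Pi)R_j .
\]
Then $\|\hat\psi_k-\psi^*\|\le KC_0C\omega^2\le\sqrt\omega$.
So $(\psi_k)\mapsto(\hat\psi_k)$ maps a compact convex set continuously into itself, and it has a fixed point by Brouwer's theorem.

By construction, $\hat\psi_{k+1}-\psi^*=\exp(\omega J)(\hat\psi_k-\psi^*)+R_k$.
Comparing with \eqref{eq:rec}, the fixed point describes an orbit $\bar\theta^0,\dots,\bar\theta^K$ of the iteration on $\cG$.
By \eqref{eq:local}, $\chi>\epsilon$ along this orbit.

Finally, apply Lemma~\ref{lem:face} at $\bar\theta^0,\dots,\bar\theta^K$ in turn.
Every $\theta^0\in\cF^\circ$ close enough to $\bar\theta^0$ produces CRNAS iterates with $\chi(\theta^k)>\epsilon$ for all $k\le K$.
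Such points exist because $\cF^\circ$ is dense in $\cF$.
Since $\omega$ is a fixed multiple of $\epsilon$, we have $K=\Omega(\epsilon^{-3/2})$.
\end{proof}

\end{document}
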